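# Efficient Imitation Without Completeness, Resets, or Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learner cannot reproduce the expert, behavioral cloning can amplify the unavoidable error by a factor of the horizon $H$. We show that this amplification can be removed efficiently as soon as one good policy in the learner's class can recover from mistakes. Our algorithm learns where cloning is unreliable and acts at random there. It uses only demonstrations, ordinary rollouts and a classification oracle. It matches the expert's occupancy measure in total variation, within a horizon-independent factor of that policy's error. The factor is governed by a *trembling coefficient* $T$, which measures how much random actions prolong their own use. Up to polynomial factors in the recovery time, we attain $T^2$, and we prove that *every* finite environment has partially observed encodings on which beating $T-1$ is NP-hard. Recoverability of the expert is no substitute: under that assumption, the best factor attainable with $n$ interactions is $H/\log n$, up to a logarithmic factor.

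## 1 Introduction

An imitator with worse sensors or a different body than its teacher has to make mistakes. These mistakes lead to states that the demonstrations never visit, where a cloned policy may keep failing for the rest of the episode (Ross & Bagnell, 2010). Practice in the environment can reveal how to recover, but searching for a recovery can take exponentially long.

Espinosa-Dice et al. (2025) asked which condition lets such a *misspecified* learner avoid compounding errors efficiently. They gave two partial answers.

1. *A statistical answer.* With known dynamics, their tournament `STILE` comes within a factor of 3 of the best occupancy error in the class. It compares all pairs of policies.
2. *A computational answer.* Their algorithm `GUITAR` is efficient. It needs resets to expert states and *approximate policy completeness*: the class must nearly contain a greedy improvement of each of its policies, under each candidate reward.

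They observed that completeness ignores the ability to recover. They left open what the right notion of recoverability is, and whether it should be a property of the expert at all. We therefore ask:

> *Whose ability to recover makes efficient imitation possible under misspecification, and what determines the remaining error?*

The answer concerns the best policy $\pi^\star$ that the learner can play. Learning *how* $\pi^\star$ recovers can be NP-hard. Learning *where* $\pi^\star$ might disagree with the cloned policy is only a classification problem. A learner that acts randomly in those places copies $\pi^\star$ by chance often enough to inherit its stability.

The difficulty is that random actions are new mistakes, which lead to more unfamiliar states and more random actions. Our main argument shows that this feedback can be made to contract.

> **Contribution 1.** We give an oracle-efficient algorithm whose approximation factor is independent of the horizon whenever $\pi^\star$ is recoverable (Theorem 4.4 and Corollary 4.5). It needs no completeness, coverage, resets, reward class or expert queries.

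The parameters in this guarantee are forced by the problem.

> **Contribution 2.** For every finite environment and every deterministic $\pi^\star$, we construct partially observed encodings on which the trembling coefficient and the total effect of one mistake are lower bounds for all polynomial-time algorithms (Theorem 5.1).

Finally, we settle the question about the expert.

> **Contribution 3.** Even if the expert recovers from every mistake in two steps, polynomially many interactions improve on the factor $H$ by at most a logarithm (Theorem 3.1).

We first place these results in the literature.

## 2 Related Work

**Reinforcement Learning.** Local policy search (Bagnell et al., 2003) is usually analyzed under policy completeness. Without completeness, covering resets do not suffice (Krishnamurthy et al., 2025; Li, 2026). Krishnamurthy et al. (2025) restore sample efficiency in Block MDPs by adding a local simulator. Optimizing memoryless policies is hard in the worst case (Littman, 1994; Lusena et al., 2001). Our hardness result instead starts from an arbitrary environment and derives the hard factor from it.

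**Imitation Learning.** DAgger avoids compounding errors by querying a recoverable expert (Ross et al., 2011). Viano et al. (2026) and Zhang et al. (2026) study expert queries without policy realizability. Foster et al. (2024) and Rohatgi et al. (2025) measure error between whole trajectories, which gives no credit for recovering.

Two earlier methods are closest to our goal. Spencer et al. (2021), building on Sun et al. (2019), avoid expert queries under bounded density ratios, or under *one-step* recoverability and small inherent Bellman error. Brantley et al. (2020) use ensemble disagreement as a cost and minimize it by reinforcement learning (RL). We allow long recoveries and never solve an RL problem.

**Inverse Reinforcement Learning.** Swamy et al. (2021) define recoverability for moment matching, and Swamy et al. (2023) accelerate inverse RL with resets. Espinosa-Dice et al. (2025) extend that approach to misspecified classes. Their condition and ours are incomparable: completeness can hold next to a cliff, while ours places no requirement on the other policies in the class.

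**Selective Classification.** Our inner loop is the Rejectron algorithm of Goldwasser et al. (2020), and our outer loop is the forward training of Ross & Bagnell (2010). Goel et al. (2026) use Rejectron in imitation to decide when to *stop*, and they bound the regret before stopping. Our learner must finish the episode, so its abstentions change its own test distribution. Controlling that feedback is the new step. It also gives error linear in the misspecification, where agnostic selective classification alone gives a square root.

## 3 Imitation with a Misspecified Class

**Notation.** The learner acts in an unknown MDP with horizon $H$ and $A\ge2$ actions. Transitions may depend on time. In state $s_h$ the learner sees an observation $o_h=\phi(s_h)$, and the problem is *fully observed* if $\phi$ is the identity. Let $\Pi$ be a finite class of maps from observations to actions, and let $\Pi^H$ be the corresponding non-stationary policies. Appendix B.5 treats stochastic classes. We write $d_h^\pi$ for the law of $(o_h,a_h)$ under $\pi$.

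**Misspecified Imitation.** The expert enters only through the laws $\rho_h$ of its observation-action pairs. It may have privileged information, extra actions or different dynamics. For each $h$ we receive $N$ independent samples from $\rho_h$. Samples from different steps may be dependent, so $N$ trajectories suffice.

**Goal.** We measure a policy by
$$\Delta(\pi)=\sum_{h=1}^H\Delta_h(\pi),\qquad \Delta_h(\pi)=\mathrm{TV}(d_h^\pi,\rho_h).$$
This is the largest imitation gap $V_r^{\pi_E}-V_r^\pi$ over all rewards $r_h(o,a)\in[0,1]$. Put $\Delta^\star=\min_{\pi\in\Pi^H}\Delta(\pi)$. An algorithm has *approximation factor* $\alpha$ if its gap is at most $\alpha\Delta^\star$ plus a statistical term. Behavioral cloning has factor $O(H)$. Avoiding compounding errors means making $\alpha$ independent of $H$.

**Efficiency.** We allow polynomially many episodes and calls to a cost-sensitive classification oracle. Given observations $o_i$ and real cost vectors $c_i$, the oracle minimizes $\sum_i c_i(\pi(o_i))$ over $\Pi$.

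### 3.1 A Recoverable Expert Is Not Enough

**Theorem 3.1 (The Price of Misspecification).**

*(a) Let $k\ge2$, $H=kB\ge20$ and $n+B\le2^k/16$. There is a family of fully observed problems with $A=|\Pi|=2$, a known reward and $\Delta^\star\le k$, in which the expert erases the effect of any action within two steps. Every algorithm making at most $n$ generative-model queries has expected gap at least $H/4$ on some member. This holds with unlimited demonstrations, unlimited expert action queries and history-dependent output.*

*(b) For every problem, integer $m\ge1$ and finite reward class $\mathcal R$, there is an algorithm that, with probability $1-\delta$, has gap at most $(1+9H/m)\Delta^\star+\epsilon$ for all $r\in\mathcal R$. It uses $\mathrm{poly}\big((HA)^m,\log(|\Pi||\mathcal R|/\delta),1/\epsilon\big)$ demonstrations and episodes, and no resets.*

For budgets $n$ above a fixed polynomial and below exponential in $H$, the optimal factor therefore lies between $\Omega(H/\log n)$ and $O(H\log(HA)/\log n)$. In part (a), the expert recovers with an action that the learner lacks. We need a condition on a policy that the learner can play.

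## 4 Trembling-Hand Recoverable Imitation

### 4.1 Trembling-Hand Recoverability

Fix a comparator $\pi^\star\in\Pi^H$. We first measure how long a single mistake remains visible.

**Definition 4.1 (Recovery Profile).** Start in state $s$ at step $h$, play $a$ or $a'$, and then follow $\pi^\star$. Let $\beta_t(h,s,a,a')$ be the total variation distance between the two laws of $o_{h+t}$, and let it be zero if $h+t>H$. Define
$$\psi(L)=\sup_{h,s,a,a'}\sum_{t\ge1}\min\{1,t/L\}\,\beta_t,\qquad R=1+\sup_{h,s,a,a'}\sum_{t\ge1}t\,\beta_t .$$
We write $\bar\beta_t$ and $\bar\psi$ for the same quantities with states in place of observations.

The value $\psi(1)$ is the total effect of one mistake. It is DAgger's recoverability constant, taken over all rewards on future observations and applied to $\pi^\star$. If mistakes are erased within $k$ steps, then $R=O(k^2)$.

Next we measure the effect of random actions. Fix a *fallback policy* $\pi_0$, which is uniform unless stated otherwise. For observation sets $S=(S_1,\dots,S_H)$, let $\pi^\star_S$ play $\pi_0$ when $o_h\in S_h$ and $\pi^\star$ otherwise.

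**Definition 4.2 (Trembling Coefficient).** Let $T$ be the smallest number $\ge1$ such that, for all $S$, $h$ and $s$,
$$\mathbb E^{\pi^\star_S}\Big[\sum_{t\ge h}\mathbf 1\{o_t\in S_t\}\,\Big|\,s_h=s\Big]\le T\;\mathbb E^{\pi^\star}\Big[\sum_{t\ge h}\mathbf 1\{o_t\in S_t\}\,\Big|\,s_h=s\Big].$$
The *trembling-hand recovery time* $L(\pi^\star)$ is the smallest integer $L\ge T$ with $\psi(L)\le1/(2T)$.

In words, acting randomly on a set multiplies the time spent there by at most $T$. The two policies agree until they first enter $S$, so it suffices to check starts inside $S$. Since $\psi(L)\le R/L$, we have
$$L(\pi^\star)\le\lceil2TR\rceil .$$

If $\pi^\star$ recovers at the level of states, a bound on $T$ follows automatically.

**Proposition 4.3.** *Suppose that $\sum_{t>k}\bar\beta_t\le1/2$ for all $h,s,a,a'$, where $k\ge1$. If $\pi_0$ always plays the action of $\pi^\star$ with probability at least $q$, then $T\le2kq^{-k}$. In particular, the uniform fallback gives $T\le2kA^k$.*

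**When $T$ Is Small.** The exponential bound reflects recoveries that need one exact sequence of actions. Suppose instead that the state is a distance in $\{0,\dots,k\}$ from a lane. The comparator moves one step toward $0$, or stays there. A uniform action does the same with probability at least $2/3$, and otherwise moves at most one step away.

Under any $\pi^\star_S$, reaching $0$ from distance $d$ takes at most $3d$ steps in expectation. If $\pi^\star$ makes $u\ge1$ visits to $S$, then at most $k+u$ of the remaining steps have $0\in S_t$. Hence $\pi^\star_S$ makes at most $3k+4(k+u)$ visits in expectation, and $T\le7k+4$.

**Comparison with Completeness.** Consider a road on which an obstacle appears with probability $p\le2/3$ at each step. Passing it requires matching a fair bit that only the expert sees. Failure leads to a ditch, and only action $1$ returns to the road. The class has two policies, which play $0$ outside the ditch and differ inside it.

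The policy that leaves the ditch has $\Delta\le pH$ and $\bar\beta_t\le(p/2)^{t-1}$, so $T,R\le4$. The other policy has gap $\Omega(\min\{H,pH^2\})$. They agree on every expert state, so neither cloning nor one-step search from expert states separates them. The completeness error is $\Omega(\min\{1,pH\})$, which makes the bound for `GUITAR` quadratic in $H$ as well.

### 4.2 Efficient Imitation with a Recoverable Comparator

Our algorithm is **B**ehavioral cloning with **A**bstention a**N**d **J**itter **O**ff-distribution (`BANJO`). It has one tuning parameter $\Lambda\ge2$. Set
$$\eta=\frac{2\ln(8H|\Pi|/\delta)}{N}.$$

> **Algorithm 1: `BANJO`**
>
> For $h=1,\dots,H$:
>
> 1. Let $\hat P$ be the empirical law of the expert samples at step $h$. Choose $b_h\in\Pi$ to minimize $\hat P(a\ne b_h(o))$. Write $D_\pi=\{o:\pi(o)\ne b_h(o)\}$.
> 2. Run $\hat\pi_1,\dots,\hat\pi_{h-1}$ in $N$ fresh episodes. Let $\hat Q$ be the empirical law of $o_h$.
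> 3. Set $S_h=\emptyset$. While some $\pi\in\Pi$ satisfies
> $$\hat Q(D_\pi\setminus S_h)-\Lambda\hat P(D_\pi\setminus S_h)>2\Lambda\eta,$$
> replace $S_h$ by $S_h\cup D_\pi$.
> 4. Let $\hat\pi_h$ play $\pi_0$ on $S_h$ and $b_h$ elsewhere.
>
> Return $\hat\pi=(\hat\pi_1,\dots,\hat\pi_H)$.

**Abstention Update.** Step 3 looks for a policy that disagrees with the clone much more often on the learner's observations than on the expert's. Each search is one oracle call. Each success increases $\hat Q(S_h)$ by more than $2\Lambda\eta>1/N$, so there are at most $N$ successes. The set $S_h$ is stored as the list of policies found.

**Policy Update.** Step 4 makes no attempt to choose among the disagreeing policies. Any fallback may be used there, including one cloned from offline data. Its quality enters the guarantee only through $T$.

### 4.3 Is Acting Randomly Enough to Recover?

**Theorem 4.4 (Guarantee for `BANJO`).** *With probability at least $1-\delta$, the following holds simultaneously for all $\pi^\star\in\Pi^H$ with $L(\pi^\star)\le\Lambda/28$:*
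$$\sum_{h=1}^H\mathbb P^{\hat\pi}\big(a_h\ne\pi^\star_h(o_h)\big)\le3\Lambda^2\big(\Delta(\pi^\star)+H\eta\big),\tag{1}$$
$$\Delta(\hat\pi)\le\Delta(\pi^\star)+3\big(1+\psi(1)\big)\Lambda^2\big(\Delta(\pi^\star)+H\eta\big).\tag{2}$$
*In particular, the choice $\Lambda=28\lceil2TR\rceil$ gives, for every reward,*
$$V^{\pi_E}-V^{\hat\pi}\le O(R^3T^2)\Big(\underbrace{\Delta(\pi^\star)}_{\text{misspecification}}+\underbrace{\frac{H\ln(H|\Pi|/\delta)}{N}}_{\text{finite sample}}\Big).$$

**Misspecification Error.** The factor multiplying $\Delta(\pi^\star)$ contains no $H$. Inequality (1) says that the learner agrees with $\pi^\star$ on the learner's *own* distribution, although it never sees a label from $\pi^\star$.

**Finite Sample Error.** The rate is $1/N$, and no reward class appears. Up to the logarithm, the term is linear in $H$. The usual bound for cloning over $\Pi^H$ is quadratic.

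**Computation.** The algorithm uses $HN$ episodes and $O(HN)$ oracle calls, whatever the values of $T$ and $R$.

The proof closes a loop. Let $v$ be the expected number of steps on which the learner abstains. Step 3 ensures that the expert would abstain only $4v/\Lambda$ times, so $\pi^\star$ would abstain at most $4v/\Lambda+\Delta(\pi^\star)$ times. Trembling multiplies this count by $O(T)$. For large $\Lambda$, this bounds $v$ by $v/2$ plus misspecification terms. The recovery profile controls the remaining mistakes, which the learner makes without abstaining.

Combining the theorem with Proposition 4.3 removes $T$ from the assumptions.

**Corollary 4.5.** *Fix $A$ and a function $g$ with $g(L)\to0$ as $L\to\infty$. There are constants $\Lambda$ and $C$, depending only on $A$ and $g$, with the following property. In every MDP, with probability at least $1-\delta$, `BANJO` satisfies*
$$\Delta(\hat\pi)\le C\big(\Delta(\pi^\star)+H\eta\big)$$
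*for every $\pi^\star\in\Pi^H$ with $\bar\psi\le g$.*

This covers every comparator with bounded mixing time. It also allows persistent features, such as a goal fixed for the whole episode, because only the effects of actions need to fade.

## 5 The Limits of Efficient Recovery

Random actions are a crude way to recover, so one might expect a better algorithm to avoid the dependence on $T$. We show that this fails in every environment, once the learner's perception is limited.

### 5.1 Encoding an Environment

Take a fully observed MDP $M$ and a deterministic policy $\pi^\star$. An *encoding* of $M$ starts from one of its states, keeps its transitions, and splits each step into three.

On a chosen set of states, the learner must give three answers that jointly satisfy a hidden constraint in order to execute the action of $\pi^\star$. Elsewhere that action is executed automatically. The expert sees the constraint, and the learner sees one part of it at a time. Appendix C gives the details.

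The class $\Pi$ consists of all maps from observations to actions. Its oracle is trivial, so `BANJO` runs in polynomial time.

### 5.2 Can Any Efficient Algorithm Do Better?

**Theorem 5.1 (Hardness in Every Environment).** *Let $M$ be any finite, fully observed MDP with rational transition probabilities. Let $\pi^\star$ be any deterministic policy, with parameters $T,\psi,R$. For every*
$$1\le\alpha<\max\{T-1,\ \psi(1)/4\}$$
*there are constants $\Delta_0,\xi>0$ such that, given a full description of an encoding of $M$, it is NP-hard to distinguish the following cases.*

* *Some deterministic observation-based policy $\pi^\circ$ has $\Delta(\pi^\circ)\le\Delta_0$, and its parameters satisfy $R^\circ=O(R)$ and $T^\circ=O(R^2T)$.*
* *Every memoryless stochastic observation-based policy, and every mixture of such policies, has $\Delta>\alpha\Delta_0+\xi$.*

Theorem 4.4 applies to the instances in the first case. On those instances, the best polynomial-time factor therefore satisfies
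$$T-1\le\alpha\le\mathrm{poly}(R)\,T^2$$
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstacle is purely computational, since the dynamics and the expert are given.

The exponential in Proposition 4.3 is also unavoidable. Appendix C gives an environment with $A=2$ in which $\pi^\star$ erases any mistake within $2k$ steps, yet $T\ge2^{k-1}$.

## 6 Discussion

Efficient imitation under misspecification depends on whether the best realizable policy can recover. If the effect of one mistake on that policy is uniformly summable over time, a classification oracle and ordinary rollouts prevent compounding errors. If the sums are unbounded over a family of environments, no constant factor is efficiently attainable on their encodings. Among recoverable environments, the trembling coefficient determines the factor up to a square and a polynomial in $R$.

The characterization is not exact. We do not close the gap between $T$ and $T^2$. We also leave open the case where $T$ and $\psi(1)$ are bounded but the tails of $\beta$ are not uniformly small. Our conditions are worst-case over starting states, our actions are discrete, and the output policy generally lies outside $\Pi^H$. Theorem 5.1 concerns memoryless learners. A single condition that covers both recoverable environments and complete classes near cliffs remains to be found.

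## A Proofs of Section 3

### A.1 Proof of Theorem 3.1(a)

**Construction.** Split time into $B$ blocks of length $k$, and let $p=1/B$. Block $j$ has a key $z_j\in\{0,1\}^k$. At position $i\in\{0,\dots,k-1\}$ of a block, the state is either *track* or a word in $\{0,1\}^i$. A *fresh* state is the empty word with probability $p$ and track otherwise. The initial state is fresh.

Within a block, track leads to track, and action $a$ takes the word $x$ to $xa$. At the last position, track leads to a fresh state. There, a word $x$ leads to a fresh state if $xa=z_j$, and to the empty word otherwise. The reward is $1$ on track and $0$ elsewhere.

The expert plays $0$ on track. On words it uses an extra action whose transition is that of track. Its state law two steps after any action is therefore independent of that action. Its value is $H-pB=H-1$, and its behavior does not depend on the keys.

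The class $\Pi$ contains the two policies that play $0$ on track and a constant bit on words. The member of $\Pi^H$ that enters the keys has $\Delta_h=p$ at each step. Thus $\Delta^\star\le k$.

**Analysis.** Draw the keys independently and uniformly. Run the algorithm, followed by one episode of its output, in the *null* MDP where no word is accepted. This run tests at most $n+B$ pairs consisting of a block and a complete word, and these pairs are independent of the keys. It can therefore be coupled to the real run so that they differ with probability at most $(n+B)2^{-k}\le1/16$.

In the null MDP, every learner policy has value
$$k\sum_{j=1}^B(1-1/B)^j\le(1-1/e)H.$$
The expected gap is at least $(1/e-1/16)H-1\ge H/4$. Some choice of keys attains this average. ∎

### A.2 Proof of Theorem 3.1(b)

We use limited discrepancy search (Harvey & Ginsberg, 1995) around the clone $b$ from Step 1 of Algorithm 1. Let $\pi^\star$ attain $\Delta^\star$, and let $D=\{o:b_h(o)\ne\pi^\star_h(o)\}$.

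Since $b_h$ minimizes empirical error, $\hat P(D)\le2\hat P(a\ne\pi^\star_h(o))$. By Lemma D.1 and a union bound over steps and pairs of policies, with probability at least $1-\delta/2$,
$$\rho_h(D)\le2\hat P(D)+2\eta\le8\Delta_h(\pi^\star)+6\eta\qquad\text{for all }h.$$
Along its own trajectory, $\pi^\star$ therefore disagrees with $b$ at most $9\Delta^\star+6H\eta$ times in expectation.

Let $J_m(\pi,r)$ be the expected return of $\pi$ when trajectories with more than $m$ disagreements with $b$ count as zero. Then $J_m(\pi,r)\le V_r^\pi$ for all $\pi$, and Markov's inequality gives
$$J_m(\pi^\star,r)\ge V_r^{\pi^\star}-\frac Hm(9\Delta^\star+6H\eta).$$

Identify actions with $\mathbb Z_A$. There are $K\le(HA)^m$ vectors $z\in\mathbb Z_A^H$ with at most $m$ nonzero entries. Draw one uniformly and play $a_h=b_h(o_h)+z_h$. The quantity
$$K\cdot\mathbf 1\{a_h=\pi_h(o_h)\text{ for all }h\}\cdot\sum_hr_h(o_h,a_h)$$
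lies in $[0,KH]$ and has mean $J_m(\pi,r)$.

By Hoeffding's inequality, the stated budget estimates all $J_m(\pi,r)$ and all $V_r^{\pi_E}$ within $\epsilon/8$, with probability at least $1-\delta/2$. Return the $\pi\in\Pi^H$ that minimizes the estimate of $\max_r[V_r^{\pi_E}-J_m(\pi,r)]$. Its gap is at most $(1+9H/m)\Delta^\star+6H^2\eta/m+\epsilon/2$. Choose $N$ so that $6H^2\eta\le\epsilon/2$. ∎

## B Proofs of Section 4

### B.1 Lemmas for Theorem 4.4

For a Markov policy $\pi$ and $j<t$, define
$$e_j=\mathbb P^\pi\big(a_j\ne\pi^\star_j(o_j)\big),\qquad K(j,t)=\mathbb E^\pi\big[\beta_{t-j}(j,s_j,a_j,\pi^\star_j(o_j))\big].$$
Since $\beta$ vanishes when its two actions agree,
$$\sum_{t>j}\min\{1,(t-j)/L\}\,K(j,t)\le\psi(L)\,e_j.\tag{3}$$
Let $\pi^{(h)}$ follow $\pi$ before step $h$ and $\pi^\star$ from step $h$ onward.

**Lemma B.1 (Hybrid Bound).** *For $t\ge h$, the laws of $o_t$ under $\pi^{(h)}$ and $\pi^\star$ are within total variation $\sum_{j<h}K(j,t)$. The same holds for states, with $\bar\beta$ in place of $\beta$, and from any starting step and state.*

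*Proof.* The policies $\pi^{(j)}$ and $\pi^{(j+1)}$ give the same law of $s_j$ and differ only at step $j$. By convexity of total variation, their laws of $o_t$ are within $K(j,t)$. Sum over $j<h$. ∎

The next lemma extends Definition 4.2 to policies that also make arbitrary mistakes outside $S$.

**Lemma B.2 (Robust Trembling).** *Let $\pi$ be a Markov policy that equals $\pi_0$ on $S$. Define*
$$v_t=\mathbb P^\pi(o_t\in S_t),\qquad u_t=\mathbb P^{\pi^\star}(o_t\in S_t),\qquad w_t=\mathbb P^\pi\big(o_t\notin S_t,\ a_t\ne\pi^\star_t(o_t)\big),$$
*and let $v,u,w$ be their sums over $t$. With $L=L(\pi^\star)$,*
$$v\le2Tu+(2L+1)w.$$

*Proof.* Take an interval $I$ of at most $L$ steps that begins at step $h$. Run $\pi$ until step $h$. Then continue with two copies, one following $\pi$ and one following $\pi^\star_S$. Couple them until the first copy disagrees with $\pi^\star$ outside $S$. This happens during $I$ with probability at most $\sum_{t\in I}w_t$, and it changes the number of visits to $S$ during $I$ by at most $L$.

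Apply Definition 4.2 to the second copy, with $S_t$ replaced by $\emptyset$ outside $I$. Then apply Lemma B.1:
$$\begin{aligned}\sum_{t\in I}v_t&\le L\sum_{t\in I}w_t+T\sum_{t\in I}\mathbb P^{\pi^{(h)}}(o_t\in S_t)\\&\le L\sum_{t\in I}w_t+T\sum_{t\in I}u_t+T\sum_{t\in I}\sum_{j<h}K(j,t).\end{aligned}$$

Now cut the horizon every $L$ steps, with a uniformly random offset. Steps $j<t$ fall in different intervals with probability $\min\{1,(t-j)/L\}$. Sum over the intervals, average over the offset, and use (3):
$$v\le Lw+Tu+T\psi(L)\sum_je_j .$$
Finally, $\sum_je_j\le v+w$ and $T\psi(L)\le1/2$. Rearranging proves the claim. ∎

**Lemma B.3 (Abstention).** *Let $Q_h$ be the law of $o_h$ under $\hat\pi$. Put $v_h=Q_h(S_h)$ and $\mathrm{err}_h(\pi)=\rho_h(a\ne\pi(o))$. With probability at least $1-\delta$, for all $h$ and all $\pi\in\Pi$,*
$$\rho_h(S_h)\le\frac{4v_h}{\Lambda},\qquad Q_h(D_\pi\setminus S_h)\le9\Lambda\big(\mathrm{err}_h(\pi)+\eta\big)+\frac{2v_h}{\Lambda}.$$

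*Proof.* Fix $h$, and write $P=\rho_h$ and $Q=Q_h$. The expert samples are i.i.d. from $P$. Given the expert data and the earlier rounds, the new samples are i.i.d. from $Q$.

For any $j\ge0$ and $b,\pi_1,\dots,\pi_j,\pi\in\Pi$, put $S=\bigcup_{i\le j}\{\pi_i\ne b\}$ and $D=\{\pi\ne b\}$. We require:

* (i) $\hat P(a\ne\pi(o))\le2\,\mathrm{err}_h(\pi)+\eta$;
* (ii) $P(S)\le2\hat P(S)+(j+1)\eta$;
* (iii) $\hat Q(S)\le2Q(S)+(j+1)\eta$;
* (iv) $Q(D\setminus S)\le2\hat Q(D\setminus S)+(j+2)\eta$.

An inequality with slack $\ell\eta$ is indexed by $\ell$ policies. By Lemma D.1, it fails with probability at most $(\delta/(8H|\Pi|))^\ell$. The total failure probability at step $h$ is at most $4\sum_{\ell\ge1}(\delta/(8H))^\ell\le\delta/H$.

Assume that all these inequalities hold and that Step 3 adds $j$ sets. The increments are disjoint, so
$$\hat Q(S_h)\ge\Lambda\hat P(S_h)+2\Lambda j\eta.$$
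If $j\ge1$, then (iii) and $\Lambda\ge2$ give $\hat Q(S_h)\le2v_h+\Lambda j\eta$. Therefore
$$\hat P(S_h)+j\eta\le2v_h/\Lambda,\tag{4}$$
and (ii) gives $P(S_h)\le4v_h/\Lambda$. Both conclusions are trivial if $j=0$.

Since $b_h$ minimizes empirical error, (i) gives
$$\hat P(D_\pi)\le4\,\mathrm{err}_h(\pi)+2\eta.\tag{5}$$
At termination, $\hat Q(D_\pi\setminus S_h)\le\Lambda\hat P(D_\pi)+2\Lambda\eta$. Combining this with (iv), (4) and (5) yields
$$Q(D_\pi\setminus S_h)\le8\Lambda\,\mathrm{err}_h(\pi)+(8\Lambda+2)\eta+2v_h/\Lambda,$$
which implies the second claim. ∎

### B.2 Proof of Theorem 4.4

Work on the event of Lemma B.3, which does not depend on the comparator. Use the notation of Lemma B.2 with $\pi=\hat\pi$, and put $E=\Delta(\pi^\star)+H\eta$.

The event $a\ne\pi^\star_h(o)$ has probability zero under $d_h^{\pi^\star}$, so $\mathrm{err}_h(\pi^\star_h)\le\Delta_h(\pi^\star)$. Also, $u_h\le\rho_h(S_h)+\Delta_h(\pi^\star)$ and $w_h=Q_h(D_{\pi^\star_h}\setminus S_h)$. Summing Lemma B.3 over $h$ gives
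$$u\le E+\frac{4v}\Lambda,\qquad w\le9\Lambda E+\frac{2v}\Lambda .$$
Since $1\le T\le L$, Lemma B.2 gives
$$v\le2Lu+3Lw\le2LE+27L\Lambda E+\frac{14L}{\Lambda}v .$$
Because $L\le\Lambda/28$, we obtain $v\le(\Lambda/7+27\Lambda^2/14)E$. Because $\Lambda\ge28$,
$$\sum_he_h\le v+w\le\tfrac{15}{14}v+9\Lambda E\le3\Lambda^2E .$$
This proves (1).

Lemma B.1 with $h=t$ gives $\mathrm{TV}(d_t^{\hat\pi},d_t^{\pi^\star})\le e_t+\sum_{j<t}K(j,t)$. By (3) with $L=1$, these distances sum to at most $(1+\psi(1))\sum_te_t$. The triangle inequality proves (2). The last claim follows from $1+\psi(1)\le R$. ∎

### B.3 Proof of Proposition 4.3

The case $q=1$ is trivial, so assume $q<1$. Fix $S$ and a start $(h,s)$. Write $\pi^\star_S=q\pi^\star+(1-q)\pi'$, where $\pi'$ is a Markov policy that equals $\pi^\star$ outside $S$.

Draw independent coins $c_t$ for $t\in\mathbb Z$, each heads with probability $q$. Let $\pi^c$ play $\pi^\star$ on heads and $\pi'$ on tails. Averaging over $c$ gives the trajectory law of $\pi^\star_S$.

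Let $x_t$ be the total variation distance between the laws of $s_t$ under $\pi^c$ and $\pi^\star$. Let $K^c$ be the state-level version of $K$ for $\pi^c$, and let $u_t=\mathbb P^{\pi^\star}(o_t\in S_t)$. Set all these quantities to zero before step $h$. Let $u$ and $v$ be the expected numbers of visits to $S$ under $\pi^\star$ and $\pi^\star_S$. Then
$$v\le u+\sum_t\mathbb Ex_t .$$
Markov kernels do not increase total variation, and the two kernels differ only on $S$. Hence $x_{t+1}\le x_t+u_t$.

Let $G_t$ be the smallest $i\ge0$ such that coins $t-i-k,\dots,t-i-1$ are all heads. Its law does not depend on $t$. Looking backward through disjoint blocks of $k$ coins shows that $\mathbb EG_t\le k(q^{-k}-1)$.

No mistake occurs on heads. On the event $G_t=i$, Lemma B.1 therefore gives
$$x_t\le\sum_{j<t-i-k}K^c(j,t-i)+\sum_{j=t-i}^{t-1}u_j .$$
The first sum depends only on coins before $t-i-k$, so it is independent of the event $G_t=i$.

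For fixed $i$, sum the expectation of the right side over $t$. Mistakes occur only on $S$, so the tail assumption bounds the first part by $v/2$. The second part is at most $iu$. Averaging over $i$ gives
$$v\le u+v/2+k(q^{-k}-1)u,$$
and hence $v\le2kq^{-k}u$. ∎

### B.4 Proof of Corollary 4.5

Choose $k$ with $g(k)\le1/2$. Then $\sum_{t>k}\bar\beta_t\le\bar\psi(k)\le1/2$, so $T\le T_0:=2kA^k$. Choose an integer $L_0\ge T_0$ with $g(L_0)\le1/(2T_0)$. Since $\psi\le\bar\psi$, we have $L(\pi^\star)\le L_0$ and $\psi(1)\le L_0\psi(L_0)\le L_0$. Apply (2) with $\Lambda=28L_0$. ∎

### B.5 Stochastic Policy Classes

Let $\Pi$ be a finite class of stochastic policies, and let any supervised learner supply $b_h\in\Pi$ in Step 1. Put
$$\epsilon_b=\sum_h\mathbb E_{o\sim\rho_h}\mathrm{TV}\big(b_h(\cdot\mid o),\pi^\star_h(\cdot\mid o)\big).$$

We reduce to the deterministic case by correlated sampling (Kleinberg & Tardos, 2002). Attach a fresh vector $\omega$ of $A$ independent standard exponentials to every observation, including those in the demonstrations. Represent $\pi$ by the map $(o,\omega)\mapsto\arg\min_a\omega_a/\pi(a\mid o)$, which selects an action with law $\pi(\cdot\mid o)$.

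Two action laws $p,p'$ both select $a$ with probability at least $\min(p_a,p'_a)/\sum_{a'}\max(p_{a'},p'_{a'})$. They therefore disagree with probability at most $2\,\mathrm{TV}(p,p')$.

In Lemma B.3, replace (i) by $\hat P(D)\le2P(D)+2\eta$ for all pairs of policies. Then (5) holds for $\pi^\star_h$ with $\mathrm{err}_h$ replaced by the $h$-th term of $\epsilon_b$. The rest of the proof is unchanged.

Thus (1) and (2) hold with $H\eta$ replaced by $H\eta+\epsilon_b$. Here (1) compares actions under the shared seed, and the sets in Definition 4.2 may depend on the seed. Fresh seeds do not change $\beta$ or $\bar\beta$, so Proposition 4.3 still bounds $T$.

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

**Choosing the Set.** We choose a start $(h_0,s_0)$, a set $S$, and a *failure action* on $S$. Let $\pi^\dagger$ equal $\pi^\star$ outside $S$. On $S$, let it play $\pi^\star$ with probability $1/A$ and the failure action otherwise.

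From the chosen start, let $u$ be the expected number of visits of $\pi^\star$ to $S$. Let $G$ be the sum over time of the total variation distances between the state laws of $\pi^\dagger$ and $\pi^\star$. We can arrange that $u>0$ and $G>\alpha u$:

* If $\alpha<T-1$, take a start and a set that attain $T$. Let the failure action be uniform among the other $A-1$ actions. Then $\pi^\dagger=\pi^\star_S$ and $G\ge(T-1)u$.
* If $\alpha<\psi(1)/4$, the triangle inequality gives $h_0,s_0,a$ with $\sum_t\beta_t(h_0,s_0,a,\pi^\star_{h_0}(s_0))>2\alpha$. Let $S$ contain only this start, with failure action $a$. Then $u=1$ and $G>2\alpha(1-1/A)\ge\alpha$.

**The Encoding.** Let $\Phi$ be a system of equations from Theorem D.2. The constant $\gamma$ will be small in terms of $M$ and $\alpha$. Start $M$ at $(h_0,s_0)$, and replace each step $t$ by three substeps.

* If $s_t\notin S_t$, the learner observes $s_t$ three times. Its actions are ignored, and $M$ advances with the action of $\pi^\star$.
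* If $s_t\in S_t$, draw a uniform equation and a uniform ordering $(i_1,i_2,i_3)$ of its variables. At substep $l$ the learner observes $(s_t,i_l)$, and its action assigns a value to that variable. If the equation is satisfied, $M$ advances with the action of $\pi^\star$. Otherwise it advances with the failure action.

The hidden state records the ordered equation and the answers so far. The expert always satisfies the equation, and it plays $0$ outside $S$. Since $M$ is fixed, the encoding has size polynomial in $|\Phi|$.

**Completeness.** Suppose that an assignment satisfies a $1-\gamma$ fraction of $\Phi$. Let $\pi^\circ$ answer with this assignment and play $0$ outside $S$. Couple it to the expert using the same equations. Except with probability $H\gamma$, their observations coincide and their actions differ only on $S$. Therefore
$$\Delta(\pi^\circ)\le\Delta_0:=3u+3H^2\gamma .$$

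**Soundness.** Suppose that no assignment satisfies more than a $1/A+\gamma$ fraction. At a given $(t,s)$, a memoryless policy uses three randomized assignments $p_1,p_2,p_3$, where $p_l(i,\cdot)$ is a law on $\mathbb Z_A$. Its success probability is a trilinear form $F(p_1,p_2,p_3)$. The random ordering makes $F$ symmetric.

Let $U$ be the uniform assignment. Any two values in an equation determine the third. Hence, for arrays $q_l$ with zero row sums,
$$F(U+q_1,U+q_2,U+q_3)=1/A+F(q_1,q_2,q_3).$$

If $q$ has zero row sums and $\|q\|_\infty\le1/A$, then $U\pm q$ are randomized assignments. The variables in each equation are distinct, so $F(p,p,p)\le1/A+\gamma$ for every randomized assignment $p$. It follows that $|F(q,q,q)|\le\gamma$.

Now take $q_l=p_l-U$. For $\sigma\in\{\pm1\}^3$, put $q_\sigma=\sum_l\sigma_lq_l$, so that $\|q_\sigma\|_\infty\le3$. Polarization gives
$$|F(q_1,q_2,q_3)|=\frac1{48}\Big|\sum_\sigma\sigma_1\sigma_2\sigma_3F(q_\sigma,q_\sigma,q_\sigma)\Big|\le\frac{8(3A)^3\gamma}{48}\le5A^3\gamma .$$

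The induced trajectory in $M$ is therefore within total variation $5HA^3\gamma$ of that of $\pi^\dagger$. The same holds for mixtures of policies. Every observation reveals $s_t$, so
$$\Delta\ge3G-15H^2A^3\gamma .$$
Put $\xi=G-\alpha u>0$. For small $\gamma$, the right side exceeds $\alpha\Delta_0+\xi$.

**Parameters of $\pi^\circ$.** Take $\gamma\le1/(3H^3)$. Changing one answer changes only the action executed at the end of the current step of $M$. The three observations $j$ steps later have lag at most $3j+2$. Their laws change by at most $2H\gamma$ plus an average of terms $\beta_j$, with weights independent of $j$. Summing gives $R^\circ=O(R)$.

To bound $T^\circ$, fix observation sets $S'$ in the encoding and a start inside $S'$. Let $n^\star\ge1$ be the expected number of visits of $\pi^\circ$ to $S'$.

For a later step $(t,s)$ of $M$, let $c(t,s)\in[0,3]$ be the expected number of its observations that lie in $S'$. If $s\in S_t$, let $\theta(t,s)\le c(t,s)$ be the probability that at least one does. Otherwise let $\theta(t,s)=0$. Neither quantity depends on the answers.

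One uniform answer makes the equation hold with probability exactly $1/A$. So, up to total variation $H\gamma$, the later steps of $\pi^\circ_{S'}$ execute a uniform action with probability $\theta(t,s)$ and the action of $\pi^\star$ otherwise. (For the second choice of $S$, every later step has $\theta=0$.) This process is a mixture of policies $\pi^\star_{S''}$, where each $(t,s)$ joins $S''$ independently with probability $\theta(t,s)$.

Let $n_1$ be the expected later total of $c$ when the first step follows $\pi^\circ_{S'}$ and all later steps follow $\pi^\star$. Changing one action of $M$ changes such a total by at most $3\psi(1)$. Each coupling error changes it by at most $3H^2\gamma\le1$. Hence $n_1\le n^\star+1+3\psi(1)$.

By Definition 4.2, the mixture trembles at most $Tn_1$ times in expectation. By Lemma B.1, the expected number of visits of $\pi^\circ_{S'}$ to $S'$ is then at most
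$$4+n_1+3\psi(1)Tn_1=O(R^2T)\,n^\star .$$
Thus $T^\circ=O(R^2T)$. ∎

### C.2 An Exponential Trembling Coefficient

Take the MDP of Appendix A.1 with $p=0$, $B=2^k$ and fixed keys, and let $\pi^\star$ enter the keys. After any action in block $j$, it is on track at the start of block $j+2$. Hence $\beta_t=0$ for $t\ge2k$.

Start at the empty word, and let $S$ contain all words. The policy $\pi^\star$ makes $k$ visits to $S$. The policy $\pi^\star_S$ makes
$$k\sum_{j=0}^{B-1}(1-2^{-k})^j\ge k\,2^{k-1}$$
visits in expectation. Thus $T\ge2^{k-1}$.

## D Useful Lemmas

**Lemma D.1 (Chernoff Bounds).** *Let $\hat p$ be the frequency of an event of probability $p$ in $N$ independent trials. For $y>0$, each of the inequalities $p\le2\hat p+y$ and $\hat p\le2p+y$ fails with probability at most $e^{-Ny/2}$.*

*Proof.* Except with probability $e^{-Ny/2}$, the multiplicative lower-tail bound gives $\hat p\ge p-\sqrt{py}\ge(p-y)/2$. For the second inequality, apply Markov's inequality to $\mathbb Ee^{N\hat p}\le e^{(e-1)Np}$. ∎

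**Theorem D.2 (Håstad, 2001).** *Fix $A\ge2$ and $\gamma>0$. Consider systems of equations $\pm x_i\pm x_j\pm x_l=c$ over $\mathbb Z_A$, each in three distinct variables. It is NP-hard to distinguish systems in which some assignment satisfies at least a $1-\gamma$ fraction of the equations from systems in which every assignment satisfies at most a $1/A+\gamma$ fraction.*
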